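# A SHORT PROOF AND A CORRECTION OF THE ERROR EXPONENT FOR IDENTIFYING CORRELATED GAUSSIAN COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the identification of $s$ correlated components of a $p$-dimensional spiked Gaussian vector from $N$ adaptively chosen scalar samples. Here $p$ and $s$ are fixed, $N\to\infty$ first, and the signal strength $\sigma\to\infty$ second. Geng, Xu and Lai state that their sequential diagonal method has error exponent at least $(1+o(1))\log\sigma/(s+2)$. This cannot be proved in full, because it is false: the printed thresholds give a bounded exponent, and for $p\ge 2s+2$ no thresholds reach the stated value. We prove the bound in all remaining cases, $p\le 2s+1$, with thresholds $\sigma^{\pm N/(s+2)}$. The proof uses Wald's error bound, one comparison of densities and a count of small samples. For every $p>s$, the best exponent of the method turns out to be $(1+o(1))\log\sigma/(p-s+1)$. For $2\le s\le p-2$, we also show that the best exponent over all adaptive strategies is $(1+o(1))\min\{s/p,1/2\}\log\sigma$.

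***Index Terms***— adaptive sampling; change of measure; error exponent; sequential probability ratio test; spiked covariance

## 1. INTRODUCTION

Finding the few sensors or variables that share a common source is a basic task in signal processing and statistics. When each reading has a cost, one would like to know how much is gained by letting earlier readings determine later ones. Geng, Xu and Lai [1] studied this question for a spiked Gaussian model. Their main result, [1, Theorem 4.3], asserts that testing the components one after another achieves an error exponent of $(1+o(1))\log\sigma/(s+2)$ for strong signals, whatever the dimension $p$.

That assertion fails as stated. Apart from an apparent misprint in the thresholds, it does not allow for the samples needed to reject the $p-s$ components that carry no signal. We therefore prove the strongest version that is true. With corrected thresholds the asserted bound holds for $p\le 2s+1$, and for larger $p$ it fails for all thresholds. In general, the denominator $s+2$ must be replaced by $p-s+1$.

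The proof, in Section 4.2, is short and elementary. The argument outlined in [1] bounds the tail of each stopping time under each hypothesis, combines these into a bound for a sum of $p$ stopping times, and tunes two auxiliary parameters. We need none of these steps. We pretend that every component carries the signal, which makes the samples i.i.d., and observe that the budget can then run out only if nearly all samples are unusually small.

A separate argument settles whether another procedure could achieve the asserted bound. For $2\le s\le p-2$, this is possible exactly when $p\le s(s+2)$.

Several earlier works are close to ours. Non-adaptive sampling in this model is treated in [2], and diagonal thresholding is due to Johnstone and Lu [3]. The bound on wrong decisions, also used in [1], is Wald's [4], as is the technique of changing measure along a stopped likelihood ratio. Malloy and Nowak [5] analyze componentwise sequential tests under a constraint on the expected number of samples. General bounds for adaptive testing with a fixed sample size appear in [6]. Our bound for arbitrary strategies is a pathwise version of the comparison with pure noise and the averaging over supports in [7] and [8, Theorem 1]. Selecting components first by variance and then by correlation appears, for full-vector data, in [9]. Counting the misleading observations needed to defeat a feedback strategy is in the spirit of Berlekamp [10]. Different models of adaptive search with correlated data are studied in [11, 12]. We know of no earlier correction or complete proof of [1, Theorem 4.3].

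Section 2 fixes the model, and Section 3 recalls the method and the assertion of [1]. Section 4 contains all results and proofs; its subsection 4.2 can be read directly after Section 3. Section 5 gives examples and Section 6 concludes.

*Notations:* $[\mathbf x]_n$ is the $n$th entry of a vector $\mathbf x$. Calligraphic letters denote sets, and logarithms are natural. The terms $o(\cdot)$ and $O(\cdot)$ refer to $\sigma\to\infty$ with $p$ and $s$ fixed.

## 2. MODEL

Let $1\le s<p$. An unknown support $\mathcal S\subset\{1,\dots,p\}$ of size $s$ has indicator vector $\mathbf v$. Time slot $k$ carries the vector

$$\mathbf x_k=\sigma g_k\mathbf v+\mathbf z_k,\tag{1}$$

where the $g_k$ and all entries of the $\mathbf z_k$ are independent standard normal variables. Write $P_{\mathcal S}$ for the resulting law. Components in $\mathcal S$ are called *active* and the others *null*.

In each slot, the observer reads a nonempty set of entries of $\mathbf x_k$, with at most $N$ entries read in total. An adaptive strategy chooses each set from the past observations, while a non-adaptive one fixes all sets in advance. The observer finally outputs a support $\delta$ or declares failure, which counts as an error. For fixed positive priors $\pi_{\mathcal S}$, put $P_e=\sum_{\mathcal S}\pi_{\mathcal S}P_{\mathcal S}(\delta\ne\mathcal S)$ and

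$$E^-=\liminf_{N\to\infty}-\frac1N\log P_e,\qquad E^+=\limsup_{N\to\infty}-\frac1N\log P_e .$$

We bound $E^-$ from below and $E^+$ from above, so existence of the limit is never needed.

Assume throughout that $\sigma\ge3$, and set

$$\ell=\tfrac12\log(1+\sigma^2).$$

Then $\ell>1$, $\ell\ge\log\sigma$ and $\ell=\log\sigma+o(1)$. A null component has the $\mathcal N(0,1)$ density $h_0$, and an active one has the $\mathcal N(0,1+\sigma^2)$ density $h_1$. Their log-ratio is $-\ell+\sigma^2y^2/(2+2\sigma^2)$, so

$$-\ell+\frac{y^2}{4}\le\log\frac{h_1(y)}{h_0(y)}\le-\ell+\frac{y^2}{2}.\tag{2}$$

We also use the following union bound over subsets. If $N$ independent events each have probability at most $q\in(0,1]$, then for every real $K$,

$$P(\text{at least }K\text{ of them occur})\le 2^Nq^K.\tag{3}$$

## 3. BACKGROUND FROM THE SEQUENTIAL DIAGONAL METHOD

The method of [1] uses thresholds $0<A<1<B$ and runs tests $n=1,\dots,p$ in order. Test $n$ reads only component $n$, once per slot. Its statistic is the product of $h_1(y)/h_0(y)$ over the samples it has read. The test accepts $n$ as active as soon as the statistic is at least $B$, and rejects $n$ as soon as it is at most $A$. The method errs if some test decides wrongly, or if the $N$ samples run out before all $p$ tests have ended.

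Theorem 4.3 of [1] asserts that, as $\sigma\to\infty$, the exponent satisfies

$$E^-\ge\frac{\log\sigma^2}{2(s+2)}(1+o(1))=\frac{\log\sigma}{s+2}(1+o(1)),\tag{4}$$

with no restriction on $p$. The thresholds are printed as

$$A=B^{-1}=\sigma\exp\{-N/(s+2)\}.\tag{5}$$

The choice consistent with (4), and presumably the intended one, is

$$A=B^{-1}=\sigma^{-N/(s+2)}.\tag{6}$$

We treat both. No result of [1] or [2] is used below.

## 4. ADAPTIVE SAMPLING STRATEGIES

We begin with the bounds that limit what can be true. We then prove (4) wherever these bounds allow it for the diagonal method, and finally give a procedure that is optimal to first order.

### 4.1. Performance Bounds

**Theorem 4.1.** *For any thresholds $0<A<1<B$, possibly depending on $N$ and $\sigma$, the sequential diagonal method satisfies*

$$E^+\le\frac{\ell+\log2}{\ell-1/2}\,\min\left\{\limsup_{N\to\infty}\frac{\log(1/A)}{N},\ \frac{\ell}{p-s+1}\right\}.\tag{7}$$

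*Proof:* Put

$$D=\min\left\{\log\frac1A,\ \frac{N\ell}{p-s+1}\right\},\qquad t=\left\lceil\frac{D}{\ell-1/2}\right\rceil .$$

Take a support with $1\in\mathcal S$, and consider the event that $|[\mathbf x_k]_1|\le1$ for $k=1,\dots,t$. Since $h_1\ge e^{-\ell}h_0$ and $\int_{-1}^1h_0>1/2$, its probability is at least $(e^{-\ell}/2)^t$. It suffices to show that the method always errs on this event.

Suppose instead that it succeeds. By (2), each of the first $t$ samples of test 1 lowers the log-statistic by at least $\ell-1/2$. This test ends by accepting, so it is still running after $t$ samples. Hence $\log(1/A)>t(\ell-1/2)\ge D$, which forces $D=N\ell/(p-s+1)$.

Test 1 uses more than $t>D/\ell$ samples. No sample lowers a log-statistic by more than $\ell$, so each of the $p-s$ rejections uses at least $\log(1/A)/\ell>D/\ell$ samples. The total exceeds $(p-s+1)D/\ell=N$, a contradiction. ∎

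The first factor in (7) tends to $1$. Thus the printed thresholds (5) give $E^+\le(1+o(1))/(s+2)$, which contradicts (4) for every $p$ and $s$. If $p\ge2s+2$, then $p-s+1\ge s+3$, and (4) fails for all thresholds.

We turn to arbitrary strategies. Let $\ell_s=\frac12\log(1+s\sigma^2)=\log\sigma+O(1)$. Suppose that a slot reads $j$ active entries, with sum $w$, and any number of null entries. The density of the observation divided by the standard normal density is

$$(1+j\sigma^2)^{-1/2}\exp\left\{\frac{\sigma^2w^2}{2(1+j\sigma^2)}\right\}\ge e^{-\ell_s}.\tag{8}$$

A *record* lists the chosen sets, the observations and the output $\delta$.

**Lemma 4.2.** *Fix a strategy and a family $\mathcal F$ of supports. Let $Q$ be the law of the record when the strategy is fed artificial observations. Assume that, for each $\mathcal S\in\mathcal F$, the conditional law of each observation under $Q$ is either its law under $P_{\mathcal S}$ or standard normal. Let $K_{\mathcal S}$ count the slots in which it differs from the law under $P_{\mathcal S}$. If every record admits some $\mathcal S\in\mathcal F$ with $\mathcal S\ne\delta$ and $K_{\mathcal S}\le\kappa N$, then $P_e\ge(\min_{\mathcal S}\pi_{\mathcal S})\,e^{-\kappa N\ell_s}$.*

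*Proof:* The strategy's own choices cancel in the likelihood ratio, so (8) gives $dP_{\mathcal S}/dQ\ge e^{-K_{\mathcal S}\ell_s}$. Therefore

$$\sum_{\mathcal S\in\mathcal F}P_{\mathcal S}(\delta\neq\mathcal S)\ge\mathbb E_Q\sum_{\mathcal S\in\mathcal F}\mathbf 1\{\delta\ne\mathcal S\}\,e^{-K_{\mathcal S}\ell_s}\ge e^{-\kappa N\ell_s}.\qquad∎$$

**Theorem 4.3.** *Let $2\le s\le p-2$ and $\mu=\min\{s/p,1/2\}$. Every adaptive strategy has $E^+\le\mu\ell_s$. Every non-adaptive strategy has $E^+\le2\ell_s/p$.*

*Proof:* We apply Lemma 4.2 three times. Let $N_n$ be the number of readings of component $n$.

*1) The value $\kappa=s/p$.* Let $\mathcal F$ contain all supports, and let $Q$ make every observation standard normal. Then $K_{\mathcal S}\le\sum_{n\in\mathcal S}N_n$. Given a record, arrange the components on a circle so that $\delta$ is not an arc. This is possible because a support and its complement each have at least two elements, which can be interleaved. The $p$ arcs of length $s$ cover each component $s$ times, so one of them has $K_{\mathcal S}\le sN/p$.

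*2) The value $\kappa=1/2$.* Fix a set $\mathcal S_0$ of size $s-1$, and let $\mathcal F=\{\mathcal S_0\cup\{n\}:n\notin\mathcal S_0\}$. Under $Q$, a slot that reads a single component, belonging to $\mathcal S_0$, has density $h_1$. All other slots are standard normal. Let $M$ count the slots that read at least two components, and let $M_n$ count those that read only $n$. Then $K_{\mathcal S_0\cup\{n\}}\le M+M_n$. Since $|\mathcal F|\ge3$, two members of $\mathcal F$, given by $n$ and $n'$, differ from $\delta$. The budget gives $2M+M_n+M_{n'}\le N$, so one of them has $K_{\mathcal S}\le N/2$.

*3) The value $\kappa=2/p$, for non-adaptive strategies.* Let $n,n'$ be the two least-read components, so that $N_n+N_{n'}\le2N/p$. Choose $\mathcal S_0$ of size $s-1$ avoiding both, and let $\mathcal F=\{\mathcal S_0\cup\{n\},\mathcal S_0\cup\{n'\}\}$. Under $Q$, slots that read $n$ or $n'$ are standard normal. The other slots follow the law common to the two supports. Both supports have $K_{\mathcal S}\le2N/p$, and at least one differs from $\delta$. ∎

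In particular, if $s\ge2$ and $p>s(s+2)$, no strategy at all satisfies (4).

### 4.2. A Short Proof for the Sequential Diagonal Method

**Theorem 4.4.** *Let $1\le s<p$, $\sigma\ge3$ and $0<c<1/(p-s)$. With $A=B^{-1}=\sigma^{-cN}$, the sequential diagonal method satisfies*

$$E^-\ge\min\Big\{c\log\sigma,\ \big(1-(p-s)c\big)\log\sigma-\log(4\ell)-p-1\Big\}.\tag{9}$$

*Proof:* Fix $\mathcal S$.

*1) Wrong decisions.* On any string of samples at which a test accepts, the density under $h_0$ is at most $1/B$ times the density under $h_1$. Integrating over these strings shows that a null component is accepted with probability at most $1/B$. Likewise, an active component is rejected with probability at most $A$. So a wrong decision has probability at most $p\sigma^{-cN}$.

*2) Making every component active.* Let $\mathcal T\subset\mathbb R^N$ be the set of sample strings on which the budget runs out. A string in $\mathcal T$ determines which test read each sample. It also determines the last value $L_n$ of the statistic of test $n$, where $L_n=1$ if that test has not begun. Under $P_{\mathcal S}$, the string has density

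$$\prod_{n\notin\mathcal S}L_n^{-1}\ \prod_{k=1}^Nh_1(y_k).$$

Each statistic exceeded $A$ before its last sample, so $L_n\ge Ae^{-\ell}$ by (2). Writing $P_*$ for the law of $N$ i.i.d. samples from $h_1$, we get

$$P_{\mathcal S}(\mathcal T)\le(Be^{\ell})^{p-s}P_*(\mathcal T).\tag{10}$$

*3) Counting small samples.* Take a string in $\mathcal T$ and delete the last sample of each test that has begun. What remains of each test has statistic below $B$. The remaining log-ratios therefore sum to at most $p\log B\le pN\ell$.

By (2), each log-ratio is at least $-\ell$, and it is at least $\ell^2-\ell$ when $|y_k|>2\ell$. If $J$ remaining samples have $|y_k|>2\ell$, it follows that $J\ell^2-N\ell\le pN\ell$. Hence at least

$$K=N-p-(p+1)N/\ell$$

samples lie in $[-2\ell,2\ell]$. Since $h_1\le e^{-\ell}/2$, this interval has probability at most $2\ell e^{-\ell}<1$ under $h_1$. Now (3) and (10) give

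$$P_{\mathcal S}(\mathcal T)\le\big(\sigma^{cN}e^\ell\big)^{p-s}\,2^N\big(2\ell e^{-\ell}\big)^K .$$

The exponent of the right side, as $N\to\infty$, is

$$\Big(1-\frac{p+1}{\ell}\Big)\big(\ell-\log(2\ell)\big)-\log2-(p-s)c\log\sigma .$$

This is at least the second term in (9), because $\ell\ge\log\sigma$ and $\log(2\ell)>0$. Step 1 gives the first term. ∎

**Corollary 4.5.** *As $\sigma\to\infty$, the sequential diagonal method has the following properties.*

*1) If $p\le2s+1$, the thresholds (6) achieve (4). If $p\ge2s+2$, no thresholds do.*

*2) For every $p>s$, the thresholds $A=B^{-1}=\sigma^{-N/(p-s+1)}$ achieve*

$$E^-\ge\frac{\log\sigma^2}{2(p-s+1)}(1+o(1)),$$

*and no thresholds achieve a larger leading constant.*

*Proof:* If $p\le2s+1$ and $c=1/(s+2)$, then $1-(p-s)c\ge c$. The same inequality holds for every $p$ when $c=1/(p-s+1)$. In both cases, (9) gives $E^-\ge c\log\sigma-O(\log\log\sigma)$. The negative statements follow from Theorem 4.1. ∎

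The factor $B^{p-s}$ in (10) explains the correction. Every null component reduces the exponent for running out of samples by $c\log\sigma$, so the dependence on $p$ cannot disappear.

### 4.3. A Low Complexity Algorithm Using the Correlation

The diagonal method never uses the fact that the active components share $g_k$. Once one active component is known, it reveals the slots in which $|\sigma g_k|$ is large, and those slots are the informative ones for the other components.

Put $r=\lceil N/\ell\rceil$, and call a reading *large* if its absolute value exceeds $3\ell$. The *anchor method* has two stages.

1. Read the components one at a time in cyclic order, until one of them has been large $r$ times. Accept that component and call it the anchor.
2. For each other component $n$ in turn, read the anchor and $n$ together, until the anchor has been large in $2r$ of these slots. Accept $n$ if $|[\mathbf x_k]_n|>\ell$ in at least $r$ of those $2r$ slots.

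The output is the set of accepted components. The method declares failure if its next slot would exceed the budget, or if this set does not have size $s$.

**Theorem 4.6.** *Let $2\le s\le p-2$ and $\mu=\min\{s/p,1/2\}$. As $\sigma\to\infty$, the anchor method satisfies $E^-\ge\mu\log\sigma-O(\log\log\sigma)$. Hence the optimal adaptive exponent is $(1+o(1))\mu\log\sigma$.*

*Proof:* Call a slot $k\le N$ *noisy* if $\max_n|[\mathbf z_k]_n|>\ell$, and *faint* if $|\sigma g_k|\le4\ell$. These events are independent across slots and do not depend on the strategy. Their probabilities are at most $pe^{-\ell^2/2}$ and $4\ell/\sigma$, respectively. Take $\sigma$ large enough that both bounds are below $1$.

Suppose that fewer than $r$ slots are noisy. A null component can be large only in a noisy slot, so the anchor, if one is chosen, is active. If the anchor is large in a slot that is not noisy, then $|\sigma g_k|>2\ell$. In such a slot, $|[\mathbf x_k]_n|>\ell$ holds exactly when $n$ is active. Every decision in stage 2 is therefore correct, and the method can err only by running out of samples.

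Suppose that it does, after spending $N_1$ and $N_2$ samples on the two stages. Then $N_1+N_2\ge N-1$. Consider the stage 1 slots that read an active component, together with all stage 2 slots. Their number is at least

$$s(N_1/p-1)+N_2/2\ge\mu N-p .$$

In each of them, look at the single component read in stage 1, or at the anchor in stage 2. By the stopping rules, this active component is large in at most $sr+2(p-1)r$ of the slots. Fewer than $r$ of the slots are noisy. Each remaining slot has $|\sigma g_k|\le3\ell+\ell$, so at least $\mu N-p-3pr$ slots are faint.

Two applications of (3) now give

$$P_e\le2^N\big(pe^{-\ell^2/2}\big)^r+2^N(4\ell/\sigma)^{\mu N-p-3pr}.$$

Since $r/N\to1/\ell$, the two terms have exponents $\ell/2-O(1)$ and $\mu\log\sigma-O(\log\ell)$. As $\mu\le1/2$, the lower bound follows. Theorem 4.3 gives the matching upper bound. ∎

For $2\le s\le p-2$, some strategy therefore satisfies (4) if and only if $\mu\ge1/(s+2)$, that is, $p\le s(s+2)$. By Theorem 4.3, the anchor method also exceeds every non-adaptive exponent by an asymptotic factor of at least $\min\{s/2,p/4\}$.

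## 5. NUMERICAL EXAMPLES

Table 1 evaluates the formulas above; no simulation is involved. The experiment in [1] uses $p=7$ and $s=3$. This is exactly the boundary case $p=2s+1$, where the asserted and the correct leading constants agree.

| $(p,s)$ | Asserted in (4) | Diagonal method, best thresholds | Non-adaptive, upper bound | Optimal adaptive |
|---|---|---|---|---|
| $(7,3)$ | $1/5$ | $1/5$ | $2/7$ | $3/7$ |
| $(9,3)$ | $1/5$ | $1/7$ | $2/9$ | $1/3$ |
| $(100,5)$ | $1/7$ | $1/96$ | $1/50$ | $1/20$ |
| $(100,10)$ | $1/12$ | $1/91$ | $1/50$ | $1/10$ |

**Table 1.** Coefficient of $\log\sigma$ in the error exponent as $\sigma\to\infty$.

The failure of (4) in the second row can be checked by hand. With the thresholds (6), each rejection needs at least $N\log\sigma/(5\ell)\ge0.19N$ samples for every $\sigma\ge3$. The six null components together need at least $1.14N$ samples, so $P_e=1$.

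## 6. CONCLUSION

With corrected thresholds, the strong-signal exponent asserted in [1] holds for the sequential diagonal method exactly when $p\le2s+1$. A density comparison and a count of small samples prove it in that range. They also give the optimally tuned method's exponent, $(1+o(1))\log\sigma/(p-s+1)$, for every $p>s$. For $2\le s\le p-2$, reading components together with an anchor attains the optimal adaptive exponent $(1+o(1))\min\{s/p,1/2\}\log\sigma$.
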